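# Self-Defense Against an Unknown Question: The Limits of Universally Optimal QIF Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the self-defense problem of Athanasiou, Chatzikokolakis and Palamidessi, a defender chooses one row of an otherwise fixed channel so as to minimize leakage. When the prior is unknown and the row is unconstrained, they show that the center of a smallest enclosing ball is optimal against two adversaries at once. We determine how far this extends when the adversary may guess any *property* of the secret, that is, its class in an arbitrary partition.

For an unknown prior and no constraints, the same center is optimal for every yes/no property, and for every property if leakage is measured by risk. If leakage is measured by vulnerability, we classify the properties that can always be optimized together with distinguishing the defender's own secret. One row, given by two linear programs, is optimal for all of them. For three-valued properties, however, we construct channels on which every row loses a factor approaching $3/2$.

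For vulnerability we then obtain the tight worst-case factors under linear constraints. With an unknown prior they are $4/3$ for yes/no properties and $3/2$ in general. With a fixed prior and at most $k$ classes the factor is $1+k/(1+\sqrt k)^2$, and it is achieved by a maximum-likelihood fit to the average of the other rows.

## I. Introduction

Quantitative Information Flow (QIF) [2] measures leakage relative to the goal of an adversary. A designer who minimizes leakage must therefore commit to a goal, although the adversary can choose one after the system is deployed.

Website fingerprinting illustrates the difficulty. In the *self-defense* model of Athanasiou et al. [1], a site $s$ shapes its own distribution $q$ of page sizes, while the distributions of the other sites stay fixed. An eavesdropper may ask whether the visited site is $s$, or which site it is. But he may equally ask whether it supports the opposition, or which of three languages it uses. With $n$ other sites there are already $2^n-1$ yes/no questions, and a single $q$ has to serve against all of them.

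The first two questions are treated in [1]. For an unknown prior and an unconstrained row, any center of a Smallest Enclosing Ball (SEB) of the other rows is optimal for both [1, Thm. 4]. This raises the question that we study: *for which other goals can the same row be optimal, and how much must be lost on the rest?*

Our contributions are the following.

- For a fixed prior, we find the best factor by which one row can approximate the optimal vulnerability of all properties with at most $k$ classes. The upper bound holds under any linear constraints, and the lower bound needs none (Section IV).
- For an unknown prior and no constraints, we show that SEB solutions minimize the vulnerability-based capacity of every predicate and the risk-based capacity of every property (Section V-A).
- In the same setting, we list exactly the properties whose vulnerability-based capacity can always be minimized by an SEB solution. The list has two infinite families and one exception with six secrets (Section V-B).
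- Under any linear constraints, SEB solutions are within $3/2$ of the optimal vulnerability-based capacity of every property, and within $4/3$ for predicates. No choice of row improves either constant, and ordinary padding already forces the second (Sections VI and VII).

**Table I.** The best factor that one row can guarantee for all properties with at most $k$ classes, in the worst case over systems. Each property is compared with its own optimal feasible row.

| Prior | Measure | Constraints | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| fixed | vulnerability | none or linear | $7-4\sqrt2$ | $1+k/(1+\sqrt k)^2$ |
| fixed | risk | none or linear | $\infty$ | $\infty$ |
| unknown | vulnerability | none | $1$ | $3/2$ |
| unknown | vulnerability | linear | $4/3$ | $3/2$ |
| unknown | risk | none | $1$ | $1$ |
| unknown | risk | linear | $\infty$ | $\infty$ |

### A. Related Work

The closest work is [1], from which we take the model, the SEB defense and the weighted-average defense. That paper computes the capacity of an arbitrary predicate, but the only predicate for which it designs a row is "the secret is $s$".

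Partition gain functions were introduced by Alvim et al. [3]. Wang et al. [5] study the logarithm of their capacity as *statistic maximal leakage*, for a partition known to the designer. The first formula of our Lemma 1 is theirs. Maximal leakage [6] handles an unknown target by taking the largest leakage over all targets. We instead compare each target with the best defense tailored to it.

Universal optimality has been studied in other senses. Khouzani and Malacaria [7] design entire channels that are optimal across entropy measures. In differential privacy, one mechanism is optimal for a large class of consumers of a counting query [8], and this fails for richer queries [9]. Zhang [10] finds competitive ratios for a locally private release to receivers with unknown utilities. These last three works vary the utility under a fixed privacy requirement, whereas we vary the adversary and control a single row.

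Several of our tools are classical. Lemma 2 is a total variation counterpart of Akopyan's colorful versions of Jung's theorem in Euclidean space [11]. Its proof uses the negative type of $L_1$ [12] and the method of bounding a radius by averages of distance functions (see, e.g., [13]). The logarithmic objective of Section IV and its first-order condition are those of proportional fairness [14]. The tie-breaking rule of Section V-B rests on the Pigou–Dalton transfer principle.

## II. Preliminaries

*Channels.* The sets $\mathbb S$ of secrets and $\mathbb O$ of outputs are finite. We write $N=\mathbb S\setminus\{s\}$, $n=|N|\ge1$ and $m=|\mathbb O|$. The rows $C_t\in\mathcal D(\mathbb O)$, $t\in N$, are fixed, and $C^q$ is the channel whose row $s$ is $q$. The defender picks $q$ from a nonempty polytope $\mathcal F\subseteq\mathcal D(\mathbb O)$. The problem is *unconstrained* if $\mathcal F=\mathcal D(\mathbb O)$. The point mass at $o$ is $\delta_o$, and $x^+=\max(x,0)$.

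*Leakage and capacity.* For a gain function $g$ and a prior $\pi$, the prior and posterior vulnerabilities are
$$V_g(\pi)=\max_W\sum_t\pi_tg(W,t),\qquad V_g(\pi,C)=\sum_o\max_W\sum_t\pi_tC_{t,o}\,g(W,t),$$
where $W$ ranges over actions. For a loss function $\ell$, the risks $R_\ell$ are defined with minima in place of maxima. The leakages are
$$\mathcal L_g(\pi,C)=\frac{V_g(\pi,C)}{V_g(\pi)},\qquad \mathcal L_\ell(\pi,C)=\frac{R_\ell(\pi)}{R_\ell(\pi,C)}.$$
The capacity $\mathcal{ML}_h(C)$ is the supremum of $\mathcal L_h(\pi,C)$ over priors with nonzero prior vulnerability or risk. It may be infinite.

*Exact guessing.* We use the total variation distance
$$d(x,y)=\tfrac12\|x-y\|_1=\sum_o(x_o-y_o)^+=1-\sum_o\min(x_o,y_o).$$
For the adversary who guesses the secret in one try, with gain $g_{\rm x}$ and loss $\ell_{\rm x}$, it is known that
$$\mathcal{ML}_{g_{\rm x}}(C)=\sum_o\max_tC_{t,o},\qquad \mathcal{ML}_{\ell_{\rm x}}(C)=\frac1{1-\max_{t,t'}d(C_t,C_{t'})}.\tag{1}$$
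See [2] for the first formula and [4, Thms. 1 and 2] for the second.

*SEB solutions.* Let $r(q)=\max_{t\in N}d(q,C_t)$. An *SEB solution* is a minimizer of $r$ over $\mathcal F$. One can be found by linear programming [1, Thm. 6].

## III. Guessing a Property of the Secret

A *property* is a partition $\Pi$ of $\mathbb S$ into at least two classes. A *predicate* is a property with exactly two. The adversary names a class $W\in\Pi$, with gain $g_\Pi(W,t)=\mathbf 1_W(t)$ and loss $\ell_\Pi=1-g_\Pi$. The partition into singletons gives exact guessing. The predicate $\Pi_s=\{\{s\},N\}$ gives the $s$-distinguishing adversary of [1].

A *transversal* of $\Pi$ is a set with exactly one secret from each class. Let $D_\Pi(C)$ be the largest distance between two rows in different classes.

**Lemma 1** (see [5, Prop. 1] and [1, Thm. 3]). *For every channel $C$ and property $\Pi$,*
$$\mathcal{ML}_{g_\Pi}(C)=\max_{T\ \mathrm{transversal}}\ \sum_o\max_{t\in T}C_{t,o},\qquad \mathcal{ML}_{\ell_\Pi}(C)=\frac1{1-D_\Pi(C)}.$$
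*For a predicate, the first quantity equals $1+D_\Pi(C)$.*

Since $D_{\Pi_s}(C^q)=r(q)$, the rows of optimal $s$-distinguishing capacity are exactly the SEB solutions. The proofs of all numbered statements are in the Appendix.

## IV. One Row for All Properties: a Fixed Prior $\pi$

Even when the prior is known, two predicates can make opposite demands on $q$. Let $\pi_s=1/3$, and take four fixed secrets of probability $1/6$. Two of them always output $o_1$ and two always output $o_2$.

Consider the predicate that groups $s$ with one secret of the second kind. The row $\delta_{o_1}$ makes this predicate independent of the output, so the adversary succeeds with probability $1/2$. Any row with $q_{o_1}\le1/2$ lets him succeed with probability at least $2/3$. By symmetry, every row loses a factor of at least $4/3$ on some predicate.

This small example is close to the worst one. Assume $0<\pi_s<1$, since otherwise $q$ has no effect on vulnerability. Put $w_o=\sum_{t\in N}\pi_tC_{t,o}$. Let $\mathbb O'$ be the set of outputs $o$ such that $w_o>0$ and $q_o>0$ for some $q\in\mathcal F$. A *maximum-likelihood row* is any
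$$\hat q\in\arg\max_{q\in\mathcal F}\ \sum_{o\in\mathbb O'}w_o\log q_o .$$
In the unconstrained case, $\hat q=w/(1-\pi_s)$ is the weighted average of [1, Prop. 1].

**Theorem 1.** *Let $k\ge2$ and $c_k=1+k/(1+\sqrt k)^2$.*

*(a) For all fixed rows, all $\pi$ with $0<\pi_s<1$, every $\mathcal F$, and every property $\Pi$ with at most $k$ classes,*
$$\mathcal L_{g_\Pi}(\pi,C^{\hat q})\le c_k\min_{q\in\mathcal F}\mathcal L_{g_\Pi}(\pi,C^q).$$

*(b) For every $c<c_k$ there are fixed rows and a prior such that, in the unconstrained problem, every row has more than $c$ times the optimal $g_\Pi$-leakage for some property $\Pi$ with $k$ classes.*

The row $\hat q$ does not depend on $k$, so it achieves the best worst-case factor for all $k$ together. For predicates the factor is $c_2=7-4\sqrt2\approx1.343$.

There is no analogue for risk. Take $n$ distinct point masses $C_t=\delta_t$ and the uniform prior on $\mathbb S$. The predicate "the secret is $t$" has posterior risk $q_t/(n+1)$. The best row for it has $q_t=1$, while every row has $q_t\le1/n$ for some $t$.

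## V. One Row for All Properties: an Unknown Prior

Throughout this section the problem is unconstrained.

### A. Predicates, and properties under risk

The conflict between predicates disappears when we pass to capacity. The reason is the following geometric fact.

**Lemma 2.** *Let $N$ be split into nonempty sets $A$ and $B$, with $d(C_a,C_b)\le\Delta$ for all $a\in A$ and $b\in B$. Then some convex combination $q$ of the fixed rows has $r(q)\le\Delta$.*

Rows on the same side can be $2\Delta$ apart, and the triangle inequality alone does not give this bound.

Every property other than $\Pi_s$ separates some of the fixed secrets. By Lemma 2, it separates two whose distance is at least the SEB radius. Hence a row placed at the center never increases $D_\Pi$.

**Theorem 2.** *In the unconstrained problem, every SEB solution minimizes $\mathcal{ML}_{\ell_\Pi}(C^q)$ for every property $\Pi$, and minimizes $\mathcal{ML}_{g_\Pi}(C^q)$ for every predicate $\Pi$.*

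### B. Properties under vulnerability

SEB solutions thus minimize $g_\Pi$-capacity for partitions into two classes and, by [1, Thm. 4], for the partition into singletons. One might expect the same for the partitions in between.

This fails already with four secrets. Let the fixed rows be $\delta_1,\delta_2,\delta_3$, and let $\Pi=\{\{s\},\{1\},\{2,3\}\}$. The only SEB solution is uniform and has capacity $7/3$, whereas $q=\delta_1$ has capacity $2$.

Call $\Pi$ *compatible* if, for every finite output set and all fixed rows, some row minimizes both the $g_{\Pi_s}$-capacity and the $g_\Pi$-capacity. Say that $\Pi$ has *type $(u,v)$* if the class of $s$ contains $u$ other secrets and the remaining $v$ classes are all singletons. Exact guessing has type $(0,n)$.

To reach every compatible property we must choose among the SEB solutions. Call an SEB solution *balanced* if, among all SEB solutions, it minimizes
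$$\Phi(q)=\sum_{(t,t')\in N\times N}\max\{d(q,C_t),\,d(q,C_{t'})\}.$$

**Theorem 3.** *In the unconstrained problem, a property is compatible if and only if*

1. *it is a predicate, or*
2. *it has type $(u,v)$ with $u\le2$, or*
3. *it has type $(3,2)$.*

*Every balanced SEB solution minimizes $\mathcal{ML}_{g_\Pi}(C^q)$ for all compatible properties simultaneously.*

So the compatible properties form the largest family that contains $\Pi_s$ and always has a common optimal row. Once the SEB radius $r^\star$ is known, a balanced solution is given by a second linear program, of size $O(nm+n^2)$:
$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{t,t'}z_{t,t'}\\
\text{subject to}\quad&q\in\mathcal D(\mathbb O),\\
&y_{t,o}\ge0,\quad y_{t,o}\ge C_{t,o}-q_o&&\forall t\in N,\ o\in\mathbb O,\\
&\textstyle\sum_oy_{t,o}\le z_{t,t'},\quad\sum_oy_{t',o}\le z_{t,t'},\quad z_{t,t'}\le r^\star&&\forall t,t'\in N.
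\end{aligned}$$

## VI. The SEB Solution as an Approximation

We now allow every property and every feasible set. Write
$$\mathrm{Opt}_\Pi=\min_{q\in\mathcal F}\mathcal{ML}_{g_\Pi}(C^q).$$
A capacity of $1$ means that nothing leaks. The next result shows that an SEB solution at most doubles the amount by which the optimum exceeds $1$, and that this doubling cannot be avoided.

**Theorem 4.**

*(a) For all fixed rows, every $\mathcal F$, every SEB solution $q^\star$ over $\mathcal F$, and every property $\Pi$,*
$$\mathcal{ML}_{g_\Pi}(C^{q^\star})\le\min\{2\,\mathrm{Opt}_\Pi-1,\ \mathrm{Opt}_\Pi+1\}\le\tfrac32\,\mathrm{Opt}_\Pi .$$
*If $\Pi$ is a predicate, the left side is also at most $\frac43\,\mathrm{Opt}_\Pi$.*

*(b) Let $n\ge3$, $0<a\le1$ and $\mathbb O=\{0,\dots,n\}$. Let $C_t=(1-a)\delta_0+a\delta_t$ for $t=1,\dots,n$, with no constraints. For every row $q$ there is a property $\Pi$ with three classes such that*
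$$\mathrm{Opt}_\Pi=1+a,\qquad \mathcal{ML}_{g_\Pi}(C^q)\ge1+2a-\frac{2a}n .$$

For $a=1$, every row loses a factor of at least $3/2-1/n$. This includes rows that give up optimality for the $s$-distinguishing adversary.

## VII. Use-Case: Padding Against Website Fingerprinting

In the application of [1], outputs are page sizes, and the defender may enlarge a page but not shrink it. This restriction alone destroys the exact optimality of Theorem 2.

Let site $t\in\{1,\dots,n\}$ serve a 1 KB home page with probability $1/2$, and a $(t+1)$ KB article otherwise. The defended site has a single page of 2 KB. Padding lets it produce any distribution on $\{2,\dots,n+1\}$ KB.

**Proposition 1.** *In this system, with $n\ge2$, each predicate "the site is $t$", $t\in N$, has optimal $g$-capacity $3/2$ and optimal $\ell$-capacity $2$. For every padding strategy, one of these predicates has $g$-capacity at least $2-1/n$ and $\ell$-capacity at least $n$.*

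Informally, the defender can resemble any one site by matching its article. The only page that resembles all of them is too small to be reached.

Thus the constant $4/3$ of Theorem 4 is tight for padding, and no constant is possible for risk. On the positive side, Theorem 4(a) applies unchanged to the padded "SEB exact" defense evaluated in [1].

## VIII. Discussion and Conclusions

For an unknown prior and an unconstrained row, the SEB defense is optimal for many more adversaries than the two for which it was designed. Theorem 3 identifies the properties at which this stops. Beyond them, or under constraints, the SEB defense still achieves the best possible worst-case factor for vulnerability. For a fixed prior, the maximum-likelihood row plays the same role.

These factors should be compared with $2$, which every row achieves. Indeed, for any nonnegative gain function, changing row $s$ changes the posterior vulnerability by at most $\pi_s\max_Wg(W,s)\le V_g(\pi)$. It therefore changes the leakage, which is at least $1$, by at most $1$.

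For arbitrary nonnegative gain functions, no smaller constant holds for capacity. Let $C_t=\delta_t$, and consider the adversary who is rewarded only for correctly naming $s$ or $t$. His capacity is $2-q_t$. Its minimum is $1$, but every row gives at least $2-1/n$ for some $t$. Some restriction on the adversaries, such as the restriction to properties, is therefore necessary.

All our factors are worst-case values. We have not measured how large the gaps are on real traffic.

## Appendix

### A. Proofs of Section III

**Proof of Lemma 1.** We use the reduction of [1, Lemma 1]. Given $\pi$, let $\rho_W=\sum_{t\in W}\pi_t$ and $A_W=\sum_{t\in W}\pi_tC_t/\rho_W$. If $\rho_W=0$, let $A_W$ be any row of the class $W$. Guessing $\Pi$ under $(\pi,C)$ is the same as exact guessing under $(\rho,A)$. By (1),
$$\mathcal L_{g_\Pi}(\pi,C)\le\sum_o\max_WA_{W,o},\qquad \mathcal L_{\ell_\Pi}(\pi,C)\le\frac1{1-\max_{W\ne W'}d(A_W,A_{W'})}.$$

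Each $A_W$ is a convex combination of the rows in $W$. Both the sum of column maxima and the distance are convex in each row, which gives the upper bounds. They are attained, respectively, by the uniform prior on a best transversal and by the uniform prior on a pair realizing $D_\Pi(C)$.

The last claim follows from $\sum_o\max(x_o,y_o)=1+d(x,y)$. ∎

### B. Proofs of Section IV

We need one scalar inequality. Put $\tau=(1+\sqrt k)^{-2}$, so that
$$c_k-1=k\tau=(1-\sqrt\tau)^2.$$

**Lemma 3.** *Let $0\le\gamma\le w$, $h\ge\max(\gamma,w/k)$, $x>0$ and $y\ge0$. Then*
$$\min(y,\gamma)-\min(x,\gamma)\le k\tau h+\tau w\Big(\frac yx-1\Big).$$

*Proof.* The right side is nonnegative because $kh\ge w$. This settles the case $x\ge\gamma$.

Let $x<\gamma$ and put $z=\min(y,\gamma)$. By $y\ge z$ and the arithmetic–geometric mean inequality,
$$z-x-\tau w\Big(\frac yx-1\Big)\le z+\tau w-\Big(x+\frac{\tau wz}x\Big)\le\big(\sqrt z-\sqrt{\tau w}\big)^2 .$$
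If $z\le\tau w$, the last expression is at most $\tau w\le k\tau h$. Otherwise, since $z\le w$, it is at most $(1-\sqrt\tau)^2z\le k\tau h$. ∎

**Proof of Theorem 1.** The prior vulnerability does not depend on $q$, so it suffices to compare the values $V(q)=V_{g_\Pi}(\pi,C^q)$. Let $p=\pi_s$, let $W_s$ be the class of $s$, and define
$$h_o=\max_{W\in\Pi}\sum_{t\in W\cap N}\pi_tC_{t,o},\qquad \gamma_o=h_o-\sum_{t\in W_s\cap N}\pi_tC_{t,o},\qquad H=\sum_oh_o .$$
Output $o$ contributes $h_o+(pq_o-\gamma_o)^+$ to $V(q)$. Hence
$$V(q)=H+p-\sum_o\min(pq_o,\gamma_o)\ \ge\ H.\tag2$$

*(a)* We have $0\le\gamma_o\le h_o\le w_o$ and $h_o\ge w_o/k$. By convexity, some feasible row is positive on all of $\mathbb O'$, and so $\hat q$ is too.

Fix $q\in\mathcal F$. The derivative of the objective at $\hat q$ in the direction $q-\hat q$ is nonpositive, that is,
$$\sum_{o\in\mathbb O'}w_o\Big(\frac{q_o}{\hat q_o}-1\Big)\le0 .$$
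Outputs outside $\mathbb O'$ contribute zero to the sum in (2) for every feasible row. Apply Lemma 3 with $x=p\hat q_o$ and $y=pq_o$, and sum over $\mathbb O'$. This gives
$$V(\hat q)-V(q)\le k\tau H\le(c_k-1)V(q).$$

*(b)* Take integers $1\le b<m$ and put $\theta=b/m$. The outputs are $1,\dots,m$. The fixed secrets are the pairs $(o,j)$ with $1\le o\le m$ and $1\le j\le k$, and $(o,j)$ has row $\delta_o$. Give each of them prior weight $1/k$, and give $s$ weight $b$. We omit the normalizing factor, which cancels in ratios.

Given $q$, let $R$ consist of the $b$ outputs of least probability, so that $q(R)\le\theta$. Define a property with classes $1,\dots,k$ as follows. The secret $s$ is in class $1$. The secret $(o,j)$ is in class $j$ if $o\notin R$, and in class $2$ if $o\in R$.

On $R$ we have $h_o=\gamma_o=1$. Outside $R$ we have $h_o=1/k$ and $\gamma_o=0$. Thus $H=b+(m-b)/k$. By (2), the uniform distribution on $R$ has value $H$, while $V(q)\ge H+b(1-\theta)$. The ratio is at least
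$$1+\frac{\theta(1-\theta)}{\theta+(1-\theta)/k}.$$
This tends to $c_k$ as the rational number $\theta$ tends to $1/(1+\sqrt k)$. ∎

### C. Proofs of Section V

**Proof of Lemma 2.** For $\mu,\nu\in\mathcal D(N)$, put $E(\mu,\nu)=\sum_{t,t'}\mu_t\nu_{t'}\,d(C_t,C_{t'})$. Let $\varphi_t\in L^2(\mathbb O\times[0,1])$ be the indicator of $\{(o,y):y\le C_{t,o}\}$. Then $d(C_t,C_{t'})=1-\langle\varphi_t,\varphi_{t'}\rangle$. So for all $\alpha,\beta\in\mathcal D(N)$,
$$2E(\alpha,\beta)-E(\alpha,\alpha)-E(\beta,\beta)=\Big\|\sum_t(\alpha_t-\beta_t)\varphi_t\Big\|^2\ge0.\tag3$$

Any $\mu\in\mathcal D(N)$ is a convex combination of some $\alpha$ supported on $A$ and some $\beta$ supported on $B$. By hypothesis $E(\alpha,\beta)\le\Delta$. By (3), some $\nu\in\{\alpha,\beta\}$ has $E(\nu,\nu)\le\Delta$. For this $\nu$, both $E(\nu,\alpha)$ and $E(\nu,\beta)$ are at most $\Delta$, and hence so is $E(\nu,\mu)$.

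We have shown that $\max_\mu\min_\nu E(\nu,\mu)\le\Delta$. By von Neumann's minimax theorem, a single $\nu$ satisfies $\sum_{t'}\nu_{t'}\,d(C_{t'},C_t)\le\Delta$ for every $t\in N$. Since $d$ is convex, the row $q=\sum_{t'}\nu_{t'}C_{t'}$ has $r(q)\le\Delta$. ∎

**Proof of Theorem 2.** By Lemma 1, it suffices to show that an SEB solution $q^\star$ minimizes $D_\Pi(C^q)$. For $\Pi=\Pi_s$ this is the definition.

Any other property has at least two classes that meet $N$. Let $\Delta$ be the largest distance between fixed rows in different classes. Then $D_\Pi(C^q)\ge\Delta$ for all $q$. Apply Lemma 2 with $A$ a nonempty intersection of a class with $N$, and $B=N\setminus A$. It gives $r(q^\star)\le\Delta$, and therefore $D_\Pi(C^{q^\star})=\Delta$. ∎

For Theorem 3 we examine small transfers of probability. Given a row $q$, write $d_t=d(q,C_t)$ and
$$L(o)=\{t\in N:C_{t,o}\ge q_o\},\qquad G(o)=\{t\in N:C_{t,o}>q_o\}.$$

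**Lemma 4.** *Let $q$ be a balanced SEB solution of the unconstrained problem, and let $o\ne o'$ with $q_o>0$.*

*(i) $L(o)$ is not a proper subset of $G(o')$.*

*(ii) If $a\in N$, $L(o)\setminus G(o')\subseteq\{a\}$ and $b\in G(o')\setminus L(o)$, then $d_a\ge d_b$.*

*Proof.* Move a sufficiently small mass $\epsilon>0$ from $o$ to $o'$. Since $d_t=\sum_o(C_{t,o}-q_o)^+$, the distance $d_t$ changes by $\epsilon\big(\mathbf 1_{L(o)}(t)-\mathbf 1_{G(o')}(t)\big)$.

If (i) fails, no distance increases and at least one decreases. The new row is then an SEB solution, and the diagonal terms show that it has smaller $\Phi$. This is a contradiction.

For (ii), suppose $d_a<d_b$ and take $\epsilon\le(d_b-d_a)/2$. The new distances are bounded coordinatewise by the vector obtained on replacing $(d_a,d_b)$ with $(d_a+\epsilon,d_b-\epsilon)$. This replacement does not increase the maximum.

In $\Phi$, the replacement preserves the sum of the diagonal terms and strictly decreases the terms $(a,b)$ and $(b,a)$. For any third secret $t$, it does not increase $\max(d_a,d_t)+\max(d_b,d_t)$, by convexity. As $\Phi$ is monotone in the distances, the new row is again an SEB solution with smaller $\Phi$. ∎

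**Proof of Theorem 3.** Suppose first that $\Pi$ has type $(u,v)$. Let $\{s\}\cup U$ be the class of $s$, and let $T=N\setminus U$. Put
$$M_o=\max_{t\in T}C_{t,o},\qquad e(x)=\sum_o(x_o-M_o)^+,\qquad \eta=\max_{i\in U}e(C_i),$$
with $\eta=0$ if $U=\emptyset$. By Lemma 1,
$$\mathcal{ML}_{g_\Pi}(C^q)=\sum_oM_o+\max\{e(q),\eta\}.$$
Copying a row of $T$ gives $e(q)=0$. Therefore
$$q\text{ is optimal for }g_\Pi\iff e(q)\le\eta.\tag4$$

**Sufficiency.** Predicates are covered by Theorem 2. Let $q$ be a balanced SEB solution, let $\Pi$ have type $(u,v)$, and suppose that $\xi:=e(q)>\eta$. We show that $u\ge3$ and $(u,v)\ne(3,2)$.

The set $X=\{o:q_o>M_o\}$ is nonempty. Every $o\in X$ has $q_o>0$ and $L(o)\subseteq U$. An output $o'$ for which $G(o')$ meets $T$ lies outside $X$. We make three observations.

*(A) Some $G(o')$ meets $T$. Moreover, for each $i\in U$, some $G(o')$ contains $i$ and meets $T$.* We have $\sum_o\min(q_o,M_o)=1-\xi<\sum_oM_o$, which gives the first claim. Also,
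$$\sum_o\min(C_{i,o},M_o)=1-e(C_i)>1-\xi.$$
So some $o'$ has $\min(C_{i,o'},M_{o'})>\min(q_{o'},M_{o'})$. This forces $q_{o'}<M_{o'}$ and $q_{o'}<C_{i,o'}$.

*(B) Every $o\in X$ has $|L(o)|\ge2$.* Otherwise, by (A), $L(o)$ is a proper subset of some $G(o')$ with $o'\notin X$. This contradicts Lemma 4(i).

*(C) For each $i\in U$, some $o\in X$ has $i\notin L(o)$.* Otherwise $C_i\ge q$ on $X$, which gives $e(C_i)\ge\xi>\eta$.

Observations (B) and (C) imply $u\ge3$. Assume now that $(u,v)=(3,2)$. They then also imply that every two-element subset of $U$ equals $L(o)$ for some $o\in X$.

Call a pair $(i,t)\in U\times T$ *open* if $\{i,t\}\subseteq G(o')$ for some $o'$. For an open pair and $j\in U\setminus\{i\}$, apply Lemma 4(ii) to this $o'$ and an output $o\in X$ with $L(o)=\{i,j\}$. We obtain
$$d_j\ge d_t\qquad\text{whenever }(i,t)\text{ is open and }j\in U\setminus\{i\}.\tag5$$

Define
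$$a_i=\sum_o\big(\min(C_{i,o},M_o)-q_o\big)^+\qquad(i\in U).$$
We derive two incompatible bounds on $\sum_{i\in U}d_i$.

*Upper bound.* For all real numbers $c,y,M$,
$$(c-y)^+=\big(\min(c,M)-y\big)^++(c-M)^+-\big(\min(c,y)-M\big)^+ .$$
To see this, split the interval from $y$ to $c$ into its parts below and above $M$. Substitute $(C_{i,o},q_o,M_o)$ and sum over $i\in U$ and all $o$. By (B), the subtracted terms add up to at least $2\xi$. Hence
$$\sum_{i\in U}d_i\le\sum_{i\in U}a_i+3\eta-2\xi<\sum_{i\in U}a_i+\xi.\tag6$$

*Lower bound.* If $G(o')$ meets $T$, it contains at most one element of $U$. Otherwise it would properly contain $L(o)$ for some $o\in X$, contrary to Lemma 4(i).

So each output $o'$ contributes to at most one $a_i$. If it does contribute, choose $t\in T$ with $C_{t,o'}=M_{o'}$. The contribution is at most $C_{t,o'}-q_{o'}$, and $(i,t)$ is open.

Let $J\subseteq T$ be the set of secrets that occur in open pairs. It is nonempty by (A). Let $t^*$ maximize $d_t$ over $J$. Since $|T|=2$,
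$$\sum_{i\in U}a_i\le\sum_{t\in J}d_t\le2d_{t^*}.$$
Write $U=\{i,j,l\}$ with $(i,t^*)$ open. By (5), $d_j\ge d_{t^*}$ and $d_l\ge d_{t^*}$. By (A), some pair $(j,t)$ is open, so (5) also gives
$$d_i\ge d_t=\sum_o(q_o-C_{t,o})^+\ge\xi .$$
Thus $d_i+d_j+d_l\ge2d_{t^*}+\xi\ge a_i+a_j+a_l+\xi$, which contradicts (6).

It follows that every balanced SEB solution is optimal for every property on the list.

**Necessity.** A property outside the list has at least three classes and falls under one of the following cases. In each case we choose fixed rows for which no SEB solution is optimal for $g_\Pi$.

*Case 1: some class not containing $s$ has two elements $b,b'$.* Take three outputs. Put $C_b=\delta_2$, $C_{b'}=\delta_3$, and $C_t=\delta_1$ for all other $t\in N$. There is a further class not containing $s$, and all its rows are $\delta_1$.

Then $r(q)=1-\min_oq_o$, so the only SEB solution is uniform. A transversal through $s$ and $b$ shows that its capacity is at least $7/3$. No transversal contains both $b$ and $b'$, so the row $\delta_1$ has capacity $2$.

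In the two remaining cases $\Pi$ has a type. It suffices to treat the smallest type in each case, because duplicating a row within $U$ or within $T$ changes none of $r$, $M$ and $\eta$. We write $\omega(q,x)=\sum_o\min(q_o,x_o)=1-d(q,x)$.

*Case 2: $u\ge3$ and $v\ge3$.* Take $T=\{t_1,t_2,t_3\}$ and $U=\{i_1,i_2,i_3\}$, with the following rows in units of $1/5$.
$$\begin{array}{c|ccc|ccc|c}
&x_1&x_2&x_3&y_1&y_2&y_3&z\\\hline
t_1&0&0&0&3&0&0&2\\
t_2&0&0&0&0&3&0&2\\
t_3&0&0&0&0&0&3&2\\\hline
i_1&0&1&1&3&0&0&0\\
i_2&1&0&1&0&3&0&0\\
i_3&1&1&0&0&0&3&0\\\hline
q^\circ&1&1&1&0&0&0&2
\end{array}$$
We have $\omega(q^\circ,C_t)=2/5$ for all $t\in N$. So any SEB solution $q$ puts mass at least $2/5$ on the support of every fixed row.

Average these six inequalities, with weight $2/15$ on each element of $T$ and $3/15$ on each element of $U$. The $x$-columns and the column $z$ receive weight $2/5$, and the $y$-columns receive weight $1/3$. Hence $q$ vanishes on the $y$-columns, and all six inequalities are equalities. In particular $q_z=2/5$, so the $x$-columns carry mass $3/5$.

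Thus $e(q)=3/5>2/5=\eta$, and $q$ is not optimal by (4).

*Case 3: $u\ge4$ and $v=2$.* Take $T=\{t_1,t_2\}$ and $U=\{i_1,\dots,i_4\}$, with the following rows in units of $1/16$.
$$\begin{array}{c|cccc|cc|cccc}
&x_1&x_2&x_3&x_4&y_1&y_2&z_1&z_2&z_3&z_4\\\hline
t_1&0&0&0&0&4&0&3&3&3&3\\
t_2&0&0&0&0&0&4&3&3&3&3\\\hline
i_1&0&1&1&1&4&0&0&3&3&3\\
i_2&1&0&1&1&4&0&3&0&3&3\\
i_3&1&1&0&1&0&4&3&3&0&3\\
i_4&1&1&1&0&0&4&3&3&3&0\\\hline
q^\circ&1&1&1&1&0&0&3&3&3&3
\end{array}$$
We have $\omega(q^\circ,C_t)=3/4$ for all $t\in N$. Any SEB solution $q$ therefore satisfies
$$\tfrac34\le\tfrac14\sum_{i\in U}\omega(q,C_i)\le\tfrac34\,\omega(q,q^\circ)+\tfrac12(q_{y_1}+q_{y_2})\le\tfrac34\,\omega(q,q^\circ)+\tfrac12\big(1-\omega(q,q^\circ)\big).$$
This forces $\omega(q,q^\circ)=1$, that is, $q=q^\circ$. Since $e(q^\circ)=4/16>3/16=\eta$, this row is not optimal by (4). ∎

### D. Proofs of Sections VI and VII

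**Proof of Theorem 4.**

*(a)* Write $\mathrm{Opt}=\mathrm{Opt}_\Pi$, and let $q^\circ\in\mathcal F$ attain it. We bound the value of each transversal of $C^{q^\star}$ in Lemma 1. A transversal that avoids $s$ has value at most $\mathrm{Opt}$.

Consider a transversal $\{s\}\cup T$, where $T\subseteq N$ is nonempty. Put $M_o=\max_{t\in T}C_{t,o}$ and $K=\sum_oM_o$, so that $K\le\mathrm{Opt}$. The value of this transversal is
$$K+\sum_o(q^\star_o-M_o)^+\le K+r(q^\star)\le K+r(q^\circ).$$
This is at most $\mathrm{Opt}+1$. For the other bound, we show that $K+d(q^\circ,C_t)\le2\,\mathrm{Opt}-1$ for all $t\in N$.

If $t$ is not in the class of $s$, then $\{s,t\}$ extends to a transversal. So $1+d(q^\circ,C_t)\le\mathrm{Opt}$, and the claim follows from $K\le\mathrm{Opt}$.

If $t$ is in the class of $s$, then both $\{s\}\cup T$ and $\{t\}\cup T$ are transversals. Summing the inequality
$$\max(q^\circ_o,C_{t,o})+M_o\le\max(q^\circ_o,M_o)+\max(C_{t,o},M_o)$$
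over $o$ gives $1+d(q^\circ,C_t)+K\le2\,\mathrm{Opt}$, as required.

The average of the two bounds is $\frac32\mathrm{Opt}$. The capacity of a predicate is also at most $2$, and hence at most $\frac23(2\,\mathrm{Opt}-1)+\frac13\cdot2=\frac43\mathrm{Opt}$.

*(b)* Given $q$, choose distinct $t,t'\in\{1,\dots,n\}$ with $q_t+q_{t'}\le2(1-q_0)/n$. Let $\Pi=\{\{s\},\{t\},N\setminus\{t\}\}$.

Every transversal contains two fixed rows, whose column maxima sum to $1+a$. Choosing $C_t$ as the row of $s$ adds nothing to this sum, so $\mathrm{Opt}_\Pi=1+a$. For the row $q$, the transversal $\{s,t,t'\}$ has value at least
$$1+a+(q_0-1+a)^++(1-q_0)\Big(1-\frac2n\Big)\ \ge\ 1+a+a\Big(1-\frac2n\Big),$$
because $(q_0-1+a)^++(1-q_0)\ge a$. ∎

**Proof of Proposition 1.** Any two fixed rows are at distance $1/2$. A feasible row has $q_1=0$, so $d(q,C_t)=1-\min(q_{t+1},1/2)\ge1/2$. For $\Pi=\{\{t\},\mathbb S\setminus\{t\}\}$ it follows that
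$$D_\Pi(C^q)=1-\min(q_{t+1},1/2).$$
The minimum is $1/2$, attained by $q=\delta_{t+1}$. On the other hand, every feasible $q$ has $q_{t+1}\le1/n$ for some $t$, and then $D_\Pi(C^q)\ge1-1/n$. Lemma 1 gives the stated capacities. ∎
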